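# REPULSIVE MEAN-FIELD TRANSFORMERS CAN CLUSTER: STABLE TRAPS FOR POSITIVE-DEFINITE INTERACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repulsive self-attention on the sphere, with a symmetric positive-definite interaction matrix, decreases a strictly convex energy whose minimizer has a smooth positive density. Recent work derives convergence rates for this flow, and for bilevel training built on it, from uniform bounds along the trajectory. Whether those bounds hold was left open. We show that they can fail, and that the flow need not approach the minimizer at all. In every dimension $d\ge3$, we construct an open set of positive-definite matrices, each with an open set of initial distributions, for which an arbitrarily large fraction of the tokens stays forever in one small cap. The energy remains at least nearly twice its minimum. The result covers smooth positive initial densities and large finite token systems, with or without softmax normalization. As a consequence, bilevel training can stall at a non-stationary parameter under every learning-rate schedule.

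## 1 INTRODUCTION

In the continuous-depth description of a transformer, tokens are interacting particles on a sphere (Geshkovski et al., 2025). When the query-key matrix $D$ is symmetric and the value matrix is $\pm D$, their distribution follows a gradient flow of an interaction energy (Burger et al., 2025). For positive-definite $D$, the positive sign is associated with clustering. The negative, or repulsive, sign is expected to spread the tokens toward an equilibrium that does not depend on the input.

Three recent results support this expectation.

- Lin & Rigollet (2026) prove global convergence, with an $o(t^{-1})$ energy gap, for unnormalized attention when $D$ is a multiple of the identity.
- Kachaiev et al. (2026) prove, for every $D\succ0$, that the minimizer has a smooth positive density and is the only stationary measure with full support.
- Anonymous (2027) obtains an $O(t^{-1})$ rate for every $D\succ0$ and deduces rates for bilevel training. That work assumes a uniform lower bound on the density and a uniform $\dot H^{-1}$ bound, and lists their verification as an open problem.

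We show that the expectation is false: **positive-definite repulsive attention has stable clustered states.** Hence no assumption of smoothness and positivity on the initial density implies convergence for general $D\succ0$.

The proof has two parts. We first minimize the energy with prescribed masses in two disjoint regions, and show that the minimizer is dynamically stable if its own potential forms a barrier around each region. We then produce these barriers for two antipodal clusters of very unequal mass. The light cluster stretches along the strongest directions of $D$, and its potential confines the heavy one.

Section 2 fixes the model. Section 3 states the main theorem and proves the stability criterion. Section 4 treats training, Section 5 reviews related work, and Section 6 concludes. The barriers are constructed in the appendices.

## 2 BACKGROUND AND PROBLEM SETTING

Let $S=\mathbb S^{d-1}$, and give $\mathcal P(S)$ the weak topology. For symmetric $D\succ0$, set

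$$m_{D,\mu}(x)=\int_S e^{x^\top Dy}\,d\mu(y),\qquad E_D(\mu)=\int_S m_{D,\mu}\,d\mu .$$

The repulsive attention flow and its unnormalized version are

$$\partial_t\mu_t=\operatorname{div}_S\Big(\mu_t\frac{\nabla_S m_{D,\mu_t}}{m_{D,\mu_t}}\Big),\qquad \partial_t\mu_t=\operatorname{div}_S\big(\mu_t\nabla_S m_{D,\mu_t}\big).\tag{1}$$

All results below hold for both. The velocity fields are smooth in $x$ and Lipschitz in $\mu$ for the Wasserstein distance. Each initial measure therefore has a unique global solution, which is transported by characteristics and has nonincreasing energy. Empirical measures give the finite-token dynamics.

Expanding the exponential gives, for a finite signed measure $\sigma$,

$$\|\sigma\|_D^2:=\iint e^{x^\top Dy}\,d\sigma\,d\sigma=\sum_{l\ge0}\frac1{l!}\Big\|\int (D^{1/2}x)^{\otimes l}\,d\sigma\Big\|^2 .\tag{2}$$

Thus $\|\cdot\|_D$ is a norm. It is weakly continuous on the compact set $\mathcal P(S)$, so it metrizes the weak topology there. Moreover,

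$$E_D(\mu)=E_D(\bar\mu)+2\int m_{D,\bar\mu}\,d(\mu-\bar\mu)+\|\mu-\bar\mu\|_D^2 .\tag{3}$$

**The equilibrium.** By (3), $E_D$ has a unique minimizer $\mu_D^\star$, which is therefore invariant under $x\mapsto-x$. Its density is smooth and positive, and its potential is constant (Kachaiev et al., 2026, Theorem 8 and Remark 1). The second flow in (1) is consequently the maximum mean discrepancy (MMD) flow with target $\mu_D^\star$.

**Constrained equilibria.** Let $U_+,U_-\subset S$ be disjoint nonempty compact sets, and let $w_\pm>0$ with $w_++w_-=1$. There is a unique minimizer $\bar\mu$ of $E_D$ subject to $\mu(U_\pm)=w_\pm$. Moving mass within either set and using (3) gives

$$\operatorname{supp}\bar\mu\cap U_\pm\subset\operatorname*{arg\,min}_{U_\pm}m_{D,\bar\mu}.\tag{4}$$

## 3 TRAPPING OF THE INNER TRANSFORMER FLOW

Write $e=(1,0,\dots,0)$.

**Theorem 3.1 (Clustering under repulsion).** *Let $d\ge3$ and $\delta\in(0,1)$. There is a nonempty open set of symmetric positive-definite matrices $D$, each of which admits a nonempty weakly open set $\mathcal N\subset\mathcal P(S)$ with the following properties.*

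*(i) Every solution of (1) with $\mu_0\in\mathcal N$ satisfies, for all $t\ge0$,*

$$\mu_t\big(\{|x-e|<\delta\}\big)>1-\delta,\qquad E_D(\mu_t)>(2-\delta)\,E_D(\mu_D^\star).\tag{5}$$

*(ii) For all sufficiently large $N$, the $N$-token energy on $S^N$ has a local minimizer whose empirical measure lies in $\mathcal N$.*

Since $\mathcal N$ is weakly open, it contains strictly positive real-analytic densities. It also contains, with probability tending to one, the empirical measure of $N$ independent tokens drawn from any of its elements.

The proof uses the following notion.

**Definition 3.2.** A constrained equilibrium $\bar\mu$ is a *trap* if, for both signs,

$$\min_{\partial U_\pm}m_{D,\bar\mu}>\min_{U_\pm}m_{D,\bar\mu}.\tag{6}$$

**Proposition 3.3 (Stability of traps).** *Let $\bar\mu$ be a trap for $D$.*

*(a) For every neighborhood $\mathcal M$ of $\bar\mu$, all solutions of (1) starting sufficiently close to $\bar\mu$ stay in $\mathcal M$.*

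*(b) For large $N$, there are local minimizers of the $N$-token energy whose empirical measures converge to $\bar\mu$.*

*(c) Every symmetric $D'$ near $D$ has a trap, and these traps converge to $\bar\mu$ as $D'\to D$.*

*Proof.* (a) Put $\bar m=m_{D,\bar\mu}$ and $c_\pm=\min_{U_\pm}\bar m$. By Sard's theorem, choose $\kappa>0$ such that $c_\pm+\kappa$ are regular values of $\bar m$ and $c_\pm+\kappa<\min_{\partial U_\pm}\bar m$. The sets

$$V_\pm=\{x\in U_\pm:\bar m(x)<c_\pm+\kappa\}$$

are open, and $\bar\mu(V_\pm)=w_\pm$ by (4). The map $\mu\mapsto m_{D,\mu}$ is continuous into $C^1(S)$. Hence some ball $\|\mu-\bar\mu\|_D\le\epsilon$ lies in $\mathcal M$ and satisfies

$$\nabla_S m_{D,\mu}\cdot\nabla_S\bar m>0\quad\text{on }\partial V_\pm .\tag{7}$$

While $\mu_t$ stays in this ball, no characteristic leaves $V_\pm$. Since $\bar m>0$, this gives $\int\bar m\,d\mu_t\ge\sum_\pm c_\pm\mu_0(V_\pm)$. By (3) and energy decay,

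$$\|\mu_t-\bar\mu\|_D^2\le E_D(\mu_0)-E_D(\bar\mu)+2\sum_\pm c_\pm\big(w_\pm-\mu_0(V_\pm)\big).$$

The right side is upper semicontinuous in $\mu_0$ and vanishes at $\bar\mu$. For $\mu_0$ close to $\bar\mu$ it is below $\epsilon^2/4$, so the solution never reaches the boundary of the ball.

(b) Minimize the energy over $\overline V_+^{\,N_+}\times\overline V_-^{\,N_-}$, where $N_++N_-=N$ and $N_\pm/N\to w_\pm$. The measure $\bar\mu$ is a limit of admissible empirical measures. By its uniqueness, the minimizing empirical measures $\mu^N$ converge to it. The energy gradient in $x_i$ is $\frac2N\nabla_S m_{D,\mu^N}(x_i)$. By (7), a token on $\partial V_\pm$ could lower the energy by moving inward. The minimizer is therefore interior for large $N$.

(c) Keep $U_\pm$ and $w_\pm$ fixed. By compactness and uniqueness, the constrained equilibrium depends continuously on the matrix. Its potential then varies continuously in the uniform norm, so (6) persists. □

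The main work is to show that traps exist.

**Theorem 3.4 (Existence of traps).** *Let $p,q\ge1$ and $d=1+p+q$. Let $\omega>2$ have even integer part, with $2\omega\notin\mathbb Z$; for example, $\omega=9/4$. For every sufficiently large $\lambda$, and then every sufficiently large $L$, the matrix*

$$D=\operatorname{diag}\big(\lambda,\;L\,\mathrm{Id}_p,\;L^{\omega}\,\mathrm{Id}_q\big)\tag{8}$$

*has an $O(p)\times O(q)$-invariant trap. Its sets $U_\pm$ shrink to $\pm e$ as $L\to\infty$, and $w_-\le C_pe^{-2\lambda}$, where $C_p$ depends only on $p$.*

The proof occupies Appendices A and B.

*Proof of Theorem 3.1.* Take $p=1$, $q=d-2$, and the trap $\bar\mu$ of Theorem 3.4. By Jensen's inequality, the average of $e^{x^\top Dy}$ over the action of $O(p)\times O(q)$ on $y$ is at least $e^{\lambda(x\cdot e)(y\cdot e)}$. Hence, as $L\to\infty$,

$$E_D(\bar\mu)\ge w_+^2e^{\lambda-o(1)},\qquad E_D(\mu_D^\star)\le E_D\big(\tfrac12\delta_e+\tfrac12\delta_{-e}\big)=\cosh\lambda .$$

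So $\bar\mu$ satisfies both inequalities in (5) for large $\lambda$ and then large $L$. These inequalities define an open set of pairs $(D,\mu)$. Apply Proposition 3.3(c), followed by (a) and (b). □

**Outline of the construction.** Near $\pm e$, let $u$ and $v$ be the rescaled squared norms of the second and third coordinate blocks. The potential is a power series in $(u,v)$ whose coefficients are combinations of moments of the two clusters. The monomial $u^iv^j$ has size $L^{-2(i+\omega j)}$, so optimality determines the moments one at a time.

We choose the light mass so that the $u^2$ coefficient at $-e$ is a small positive number $\gamma$, while the $uv$ coefficient is of order one. The Hessian of the potential is positive semidefinite on the support. This forces the second moment of $v$ in the light cluster to be at least of order $1/\gamma$.

That moment creates a positive $v^2$ coefficient at $+e$, which the heavy cluster cannot cancel. The heavy cluster responds by concentrating on a polynomial regression curve $v=g(u)$, and its potential becomes a multiple of $(v-g(u))^2$. The leading coefficient of $g$ is negative. The valley of this potential is therefore bounded in the quadrant $u,v\ge0$, and the excess mass cannot escape.

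**Discussion of the trajectory bounds.** Assumption 3.2 of Anonymous (2027) fails for every $\mu_0\in\mathcal N$, and its density bound already fails by itself. Suppose that the density stayed above a positive constant. Since the energy dissipation is integrable in time, some limit point of $\mu_t$ would have constant potential. By (3) that point would be $\mu_D^\star$, contradicting (5). Likewise, the energy gap $h_t$ satisfies no inequality $-\dot h_t\ge c\,h_t^\beta$ with $c>0$, whatever the exponent $\beta$.

## 4 CONSEQUENCES FOR TRAINING DYNAMICS: STALLING OF THE OUTER LOOP

The bilevel scheme of Anonymous (2027) minimizes a loss $\mathcal L(\theta)$ evaluated at $\mu^\star_{D_\theta}$. The tokens follow (1) with matrix $D_{\theta_t}$, while

$$\dot\theta_t=-\eta_t\,\mathcal I(\mu_t,\theta_t),\qquad\text{where }\ \mathcal I(\mu^\star_{D_\theta},\theta)=\nabla\mathcal L(\theta).$$

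Let $h(\mu,\theta)=E_{D_\theta}(\mu)-E_{D_\theta}(\mu^\star_{D_\theta})$. Theorem 4.2 of that work shows that the time average of $\|\nabla\mathcal L(\theta_t)\|^2$ tends to zero. It assumes inner dissipation and the coupling bounds

$$\|\mathcal I(\mu,\theta)-\nabla\mathcal L(\theta)\|\le C\sqrt{h(\mu,\theta)},\qquad\|\partial_\theta h(\mu,\theta)\|\le C\sqrt{h(\mu,\theta)}.\tag{9}$$

We show that the dissipation hypothesis cannot be removed for attention. Let $O_\theta=\exp(\theta\Gamma)$ be the rotation by $\theta$ in a plane containing $e$. Set $D_\theta=O_\theta DO_\theta^\top$ and $f(x)=\frac34-x\cdot e-(x\cdot e)^2$. Consider the squared hinge loss and its gradient representation

$$\mathcal L(\theta)=\frac12\Big(\int f\,d\mu^\star_{D_\theta}\Big)_+^2,\qquad \mathcal I(\mu)=\Big(\int f\,d\mu\Big)_+\int\nabla f\cdot\Gamma x\,d\mu .$$

**Corollary 4.1 (Stalled training).** *Take $D$ as in (8), with $\lambda$ and then $L$ large, and let $\theta_0=\pi/4$. The bounds (9) hold. Nevertheless, for a nonempty weakly open set of initial distributions and every learning-rate schedule,*

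$$\theta_t=\theta_0\quad\text{and}\quad\mathcal L'(\theta_t)\ge\tfrac15\qquad\text{for all }t\ge0 .$$

*Proof.* Since $\mu^\star_{D_\theta}=(O_\theta)_\#\mu_D^\star$, we have $\mathcal I(\mu^\star_{D_\theta})=\mathcal L'(\theta)$. The function $\mathcal I$ is Lipschitz in the first two moments of $\mu$, and $h\ge\|\mu-\mu^\star_{D_\theta}\|^2_{D_\theta}$ by (3). Thus (2) gives the first bound in (9). The second holds because $\theta\mapsto h(\mu,\theta)$ is nonnegative with uniformly bounded second derivative, as observed in Anonymous (2027, Appendix E).

We have $f(O_{\theta_0}e)=\frac14-\frac1{\sqrt2}<0$, and the rotated trap is close to $\delta_{O_{\theta_0}e}$. By Proposition 3.3(a), fixed-parameter solutions starting near it satisfy $\int f\,d\mu_t<0$ forever. Then $\mathcal I(\mu_t)=0$, so they solve the coupled system with $\theta_t=\theta_0$.

Finally, the $l=2$ term of (2) and the bound $E_D(\mu_D^\star)\le\cosh\lambda$ show that $\mu_D^\star$ concentrates at $\pm e$ as $L\to\infty$. By symmetry it tends to $\frac12(\delta_e+\delta_{-e})$. Therefore

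$$\mathcal L'(\theta_0)\to\big(\tfrac34-\cos^2\theta_0\big)\sin2\theta_0=\tfrac14 .\qquad\square$$

## 5 RELATED WORK

**Clustering and attention equilibria.** Clustering for attractive interactions is studied by Geshkovski et al. (2025) and Chen et al. (2025). Burger et al. (2025) find concentrated minimizers when $D$ is not positive definite, and Álvarez-López et al. (2026) study localization caused by a perceptron term. Our clusters arise from positive-definite repulsion alone. In that setting, Kachaiev et al. (2026) show that every non-minimizing stationary measure is singular. Theorem 3.4 and Proposition 3.3 show that such measures can be stable against all weakly small perturbations, including smooth positive ones.

**Convergence of kernel-discrepancy flows.** Arbel et al. (2019) prove a conditional rate for MMD flows. Chizat et al. (2026) prove global convergence for the Coulomb kernel on the torus and local convergence for smoother Riesz kernels. Lin & Rigollet (2026) prove global convergence for kernels that are diagonal in a Laplace eigenbasis with nonnegative coefficients. Theorem 3.1 shows that their conclusion does not extend to anisotropic attention, although the kernel is analytic and strictly positive definite and the target is smooth and positive. The target here is determined by the kernel and cannot be chosen to create the trap.

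**Methods.** Constructing local minimizers by confining masses to separated regions, and then showing that the confinement is inactive, follows an idea used by McCann (2006) for binary stars. The link between local energy minimizers and local minima of the potential appears in Balagué et al. (2013). The reduction of an analytic kernel to polynomials at small scales is familiar from flat limits in interpolation (Driscoll & Fornberg, 2002).

## 6 CONCLUSION

For anisotropic positive-definite interactions, repulsive attention can keep almost all tokens in one cluster at every depth. The effect survives perturbations of the matrix and of the initial law, and it persists for arbitrarily many tokens. The infinite-depth behavior of the flow therefore cannot in general be identified with the energy minimizer, and training guarantees based on that identification need further hypotheses.

**Limitations.** Our matrices are very ill-conditioned, and we give no explicit thresholds for $\lambda$ and $L$. We prove that trajectories stay near a trap, but not that they converge, and we do not estimate the size of $\mathcal N$. The case $d=2$, matrices close to a multiple of the identity, and antipodally symmetric initial laws are not settled here.

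## A REDUCED POTENTIALS AND REFERENCE MOMENTS

Fix $p,q,\omega$ as in Theorem 3.4, and put $n=\lfloor\omega\rfloor$. For a function of $(X,Y)$, the subscript $ij$ denotes its Taylor coefficient of $X^iY^j$ at the origin.

### A.1 Reduction to two variables

Write $x=(x_0,x_1,x_2)\in\mathbb R\times\mathbb R^p\times\mathbb R^q$, and set

$$X=\lambda|x_1|^2=\varepsilon_1u,\qquad Y=\lambda|x_2|^2=\varepsilon_2v,\qquad \varepsilon_1=\frac{p\lambda^2}{L^2},\qquad\varepsilon_2=\frac{q\lambda^2}{L^{2\omega}} .$$

For constants $R,s>0$ chosen below, take

$$U_+=\{x_0>0,\ u\le R,\ v\le R\},\qquad U_-=\{x_0<0,\ X\le\varepsilon_1,\ Y\le\varepsilon_1\},\qquad \frac{w_-}{w_+}=se^{-2\lambda}.$$

The boundaries of these sets in $S$ correspond to the outer sides: $u=R$ or $v=R$ for $U_+$, and $X=\varepsilon_1$ or $Y=\varepsilon_1$ for $U_-$.

By uniqueness, the constrained equilibrium is $O(p)\times O(q)$-invariant. Write it as $w_+(\mu_++e^{-2\lambda}\mu_-)$, where $\mu_+$ has mass $1$ and $\mu_-$ has mass $s$. We regard $\mu_\pm$ as measures in the variables $(u,v)$.

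The average of $e^{Lx_1\cdot\tilde x_1}$ over rotations of $\tilde x_1$ is $A(X\tilde u)$, where

$$A(z)=\sum_{i\ge0}A_iz^i,\qquad A_i=\frac{p^i}{2^i\,i!\;p(p+2)\cdots(p+2i-2)}.$$

In particular $A_0=1$, $A_1=\frac12$ and $A_2=\frac p{8(p+2)}$. Define $B$ in the same way with $q$ in place of $p$. Put

$$r=e^{-4\lambda},\qquad k=\exp\Big(\sqrt{(\lambda-X-Y)(\lambda-\varepsilon_1\tilde u-\varepsilon_2\tilde v)}-\lambda\Big).$$

The potential equals $w_+e^{\lambda}F$ on $U_+$ and $w_+e^{-\lambda}G$ on $U_-$, where

$$\begin{aligned}F(X,Y)&=\int A(X\tilde u)B(Y\tilde v)\,\big(k\,d\mu_++r\,k^{-1}d\mu_-\big),\\ G(X,Y)&=\int A(X\tilde u)B(Y\tilde v)\,\big(k^{-1}d\mu_++k\,d\mu_-\big).\end{aligned}\tag{10}$$

As $L\to\infty$, we have $k\to e^{-\phi}$ with all $(X,Y)$-derivatives near the origin, uniformly in the integration variable. Here

$$\phi=\lambda-\sqrt{\lambda(\lambda-X-Y)}=\frac{X+Y}2+\frac{(X+Y)^2}{8\lambda}+\cdots .$$

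Order pairs $(i,j)$ of nonnegative integers by the weight $i+\omega j$, so that $\varepsilon_1^i\varepsilon_2^j\asymp L^{-2(i+\omega j)}$. The pairs preceding $(0,2)$ form the set

$$\Lambda=\{(i,0):i<2\omega\}\cup\{(i,1):i\le n\}.$$

Their weights are distinct, and $(0,2)$ is the only pair of weight $2\omega$. The first three pairs are $(0,0)$, $(1,0)$, $(2,0)$.

### A.2 Reference moments

For $a\in[\frac12,1)$, choose

$$s=\frac2{1+r-(1-r)a}.$$

The reference moments of $\mu_-$ are $sa^{i+j}$. The reference moments $\pi_{ij}$ of $\mu_+$ are defined by

$$\sum_{i,j}A_iB_j\,\pi_{ij}X^iY^j=(1+rs)e^{\phi}-rs\,e^{2\phi}A(aX)B(aY).\tag{11}$$

Note that $\pi_{00}=1$. Substituting these moments and $k=e^{-\phi}$ into (10) gives

$$F^\circ\equiv1+rs,\qquad G^\circ=(1+rs)e^{2\phi}+s\big(e^{-\phi}-re^{3\phi}\big)A(aX)B(aY).$$

Write $\gamma=G^\circ_{20}$ and $b=G^\circ_{11}$.

**Lemma A.1 (Light cluster).** *We have*

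$$G^\circ_{10}=G^\circ_{01}=0,\qquad b=2\gamma+\frac{s(1-r)a^2}{2(p+2)} .$$

*There is $a_1\in(\frac12,1)$, depending only on $p$, such that for each large $\lambda$ the function $a\mapsto\gamma$ takes arbitrarily small positive values on $[\frac12,a_1]$.*

*Proof.* Both linear coefficients equal $1-\frac s2(1+r-(1-r)a)=0$. For a function of $X+Y$, the $XY$ coefficient is twice the $X^2$ coefficient. For $A(aX)B(aY)$, the former exceeds twice the latter by $(\frac14-2A_2)a^2$, and the linear part depends only on $X+Y$. This gives the formula for $b$.

As $\lambda\to\infty$,

$$\gamma\to\frac12+\frac2{1-a}\Big(\frac18-\frac a4+A_2a^2\Big)=\frac{3-4a+\frac p{p+2}a^2}{4(1-a)}.$$

The limit is positive at $a=\frac12$ and negative at some $a_1<1$. Apply the intermediate value theorem. □

From now on $a\in[\frac12,a_1]$, so $1\le s\le C_p:=2/(1-a_1)$.

**Lemma A.2 (Heavy cluster).** *For each large $\lambda$, there are $R>R_0>0$ such that for every $a\in[\frac12,a_1]$ there exist:*

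- *a polynomial $g$ of degree $n$ with $g>0$ on $[0,R_0]$, $g<R$ on $[0,R]$, and $g(R)<0$;*
- *a probability measure $\pi$ with support $\{(u,g(u)):0\le u\le R_0\}$ and $\int u^iv^j\,d\pi=\pi_{ij}$ for all $(i,j)\in\Lambda$.*

*Proof.* Let $T$ have the inverse Gaussian density proportional to $T^{-3/2}e^{-\lambda(T+1/T)/2}$, so that $\mathbb E\,e^{(X+Y)T/2}=e^\phi$. With independent chi-square variables, set $\mathsf u=T\chi_p^2/p$ and $\mathsf v=T\chi_q^2/q$. Since $\mathbb E\,A(z\chi_p^2/p)=e^{z/2}$, and similarly for $B$, equation (11) gives

$$\pi_{ij}=\mathbb E[\mathsf u^i\mathsf v^j]+O(e^{-4\lambda})\tag{12}$$

uniformly in $a$. The moments of $T$ are polynomials in $1/\lambda$ and tend to $1$.

*The measure.* The vector $(\pi_{i0})_{1\le i<2\omega}$ tends to the moment vector of $\chi_p^2/p$. That vector is interior to the convex hull of the moment curve over $[0,\infty)$, and hence over some $[0,R_0]$. For large $\lambda$, the $\pi_{i0}$ with $i<2\omega$ are therefore the moments of a probability measure with support $[0,R_0]$.

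Define $g=\sum_{l\le n}g_lu^l$ by the normal equations

$$\sum_{l=0}^ng_l\,\pi_{i+l,0}=\pi_{i1},\qquad0\le i\le n .$$

Their matrix has a positive-definite limit, and $g\to1$ coefficientwise. So $g>0$ on $[0,R_0]$. Lifting the measure to the graph of $g$ gives $\pi$.

*The leading coefficient.* Let $g^0$ solve the normal equations with the error in (12) removed. It is the orthogonal projection of $\psi(u)=\mathbb E[T\mid\mathsf u=u]$ onto polynomials of degree at most $n$, in $L^2$ of the law of $\mathsf u$.

With $\kappa=(p+1)/2$, the conditional density of $T$ is proportional to $T^{-\kappa-1}e^{-(\lambda T+(\lambda+pu)/T)/2}$. In terms of modified Bessel functions,

$$\psi(u)=\frac z\lambda\cdot\frac{K_{\kappa-1}(\sqrt z)}{\sqrt z\,K_\kappa(\sqrt z)},\qquad z=\lambda(\lambda+pu).$$

By Ismail (1977), the last quotient has the form $\int_0^\infty\varrho(t)(z+t)^{-1}dt$ with $\varrho>0$. Even-order derivatives of $z/(z+t)$ are negative, so $\psi^{(n)}<0$. By orthogonality, $\psi-g^0$ has at least $n+1$ zeros in $(0,\infty)$. Rolle's theorem then gives $g_n^0<0$.

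For $n=2$, which suffices for Theorem 3.1, the sign can also be checked directly. Using $\mathbb ET^2=1+\lambda^{-1}$ and $\mathbb ET^3=1+3\lambda^{-1}+3\lambda^{-2}$, the numerator of $g_2^0$ in Cramer's rule is

$$-\frac{2(p+2)}{p^2}\big(\lambda^{-2}+3\lambda^{-3}\big).$$

Now $g_n^0$ is a nonzero rational function of $\lambda$, whereas $g_n-g_n^0=O(e^{-4\lambda})$. For each large $\lambda$, the coefficient $g_n$ is thus negative and bounded away from zero, uniformly in $a$. All coefficients of $g$ are bounded, so one large $R$ works for every $a$. □

## B PROOF OF THEOREM 3.4

Fix $\lambda$ and $R$ as in Lemmas A.1 and A.2, and take $a$ with $\gamma>0$. Positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on $p,q,\omega,\lambda$, but **not on $a$ or $L$**. In particular $c\le b\le C$.

Limits are taken as $L\to\infty$ with $a$ fixed. We will show that, if $\gamma$ is small enough, every sequence $L\to\infty$ has a subsequence along which (6) holds. This implies (6) for all large $L$. We pass to subsequences freely and mark limits with a superscript $\infty$.

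### B.1 A priori bounds for the light cluster

Let $Z$ be the set of minimizers of $G$ on $[0,\varepsilon_1]^2$. By (4), it carries $\mu_-$. Let $Y_*$ be the largest $Y$-coordinate in $Z$, and put

$$\Omega=[0,\varepsilon_1]\times[0,Y_*],\qquad N_j=\int v^j\,d\mu_-,\qquad H(Y)=\int\tilde v\,B'(Y\tilde v)\,d\mu_- .$$

Then $H$ is nondecreasing, $H(0)=N_1/2$, and $H'\ge2B_2N_2$.

In the formula for $G$, the $\mu_+$ integral has bounded derivatives of each fixed order. So does the factor $kA(X\tilde u)=1+O(\varepsilon_1)$ in the $\mu_-$ integral. Since $0\le B(z)-1\le zB'(z)$,

$$0\le\int\big(B(Y\tilde v)-1\big)\,d\mu_-\le\varepsilon_1H(Y).$$

Differentiating (10) therefore gives, on $[0,\varepsilon_1]^2$,

$$\partial_YG=(1+O(\varepsilon_1))H+O(1),\qquad\partial_Y^2G=(1+O(\varepsilon_1))H'+O(1+H).\tag{13}$$

If $Y_*>0$, then $\partial_YG\le0$ at a minimizer with $Y=Y_*$, so $H(Y_*)\le C$. If $Y_*=0$, then $H\equiv0$. In both cases $H\le C$ on $\Omega$, and $N_1\le C$.

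Set $\Delta(Y)=H(Y)-H(0)$, which lies in $[0,C]$ on $\Omega$. Comparing derivatives with their values at the origin gives, on $\Omega$,

$$\begin{aligned}\partial_XG&=G_{10}+O(\varepsilon_1),&\qquad\partial_YG&=G_{01}+\Delta(Y)+O(\varepsilon_1),\\ \partial_X^2G&=2G_{20}+O(\varepsilon_1),&\partial_X\partial_YG&=G_{11}+O(\Delta(Y)+\varepsilon_1).\end{aligned}\tag{14}$$

All moments and Taylor coefficients indexed by $\Lambda$ are bounded. We may assume that they converge, and that $\mu_+\rightharpoonup\mu_+^\infty$.

### B.2 Polynomial limits for the heavy cluster

**Lemma B.1.** *Let $(i,j)\in\Lambda\cup\{(0,2)\}$ be nonzero. Suppose that $\mu_+^\infty$ and $\pi$ have the same moments at all earlier indices. Unless $(i,j)$ is $(1,0)$ or $(2,0)$, suppose also that $N_2$ is bounded. Then, along a subsequence and uniformly on $[0,R]^2$,*

$$Q_L:=\frac{F(\varepsilon_1u,\varepsilon_2v)-\min_{U_+}F}{\varepsilon_1^i\varepsilon_2^j}\longrightarrow Q=F_{ij}^\infty u^iv^j+P,$$

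*where $P$ is a combination of earlier monomials. Moreover, $Q\ge0$ and $\int Q\,d\mu_+^\infty=0$.*

*Proof.* For $Y\le R\varepsilon_2$ and a source point in $U_-$, we have $Y\tilde v\le R\varepsilon_1$. Replacing $B(Y\tilde v)$ in the $\mu_-$ integral by $1$ changes $F$ by $O(\varepsilon_2N_1)=o(\varepsilon_1^2)$. Replacing it by its quadratic Taylor polynomial changes $F$ by $O(\varepsilon_1\varepsilon_2^2N_2)$.

Use the first replacement for $(1,0)$ and $(2,0)$, and the second otherwise. The resulting function has bounded derivatives of each fixed order, so Taylor's theorem gives

$$Q_L=F_{ij}u^iv^j+P_L+o(1),$$

where $P_L$ is a combination of earlier monomials. Also $Q_L\ge0$, and $\int Q_L\,d\mu_+=0$ by (4).

It remains to bound $P_L$. If it were unbounded, normalizing would give a nonzero combination $P_*$ of earlier monomials with $P_*\ge0$ and $\int P_*\,d\pi=\int P_*\,d\mu_+^\infty=0$. For each $u\in[0,R_0]$, the function $P_*(u,\cdot)$ would be affine, nonnegative on $[0,R]$, and zero at the interior point $g(u)$. This forces $P_*=0$, a contradiction. □

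### B.3 Identification of the moments

For $(i,j)\in\Lambda$, define

$$\delta_{ij}^+=\lim\int u^iv^j\,d\mu_+-\pi_{ij},\qquad\delta_{ij}^-=\lim\int u^iv^j\,d\mu_--sa^{i+j}.$$

**Lemma B.2.** *All these discrepancies vanish, and $N_2$ stays bounded as $L\to\infty$. Consequently $G_{ij}^\infty=G_{ij}^\circ$ on $\Lambda$.*

*Proof.* We use induction along $\Lambda$. The index $(0,0)$ is fixed by the masses. If all earlier discrepancies vanish, (10) gives

$$F_{ij}^\infty=A_iB_j(\delta^+_{ij}+r\delta^-_{ij}),\qquad G_{ij}^\infty-G_{ij}^\circ=A_iB_j(\delta^+_{ij}+\delta^-_{ij}).$$

Lemma B.1 gives $F_{ij}^\infty\delta_{ij}^+=-\int Q\,d\pi\le0$. The bound on $N_2$ will be proved before it is needed for this step. It then suffices to show

$$(G_{ij}^\infty-G_{ij}^\circ)\,\delta_{ij}^-\le0 .\tag{15}$$

Indeed, adding $r$ times (15) to the preceding inequality gives

$$(\delta^+_{ij})^2+2r\,\delta^+_{ij}\delta^-_{ij}+r(\delta^-_{ij})^2\le0,$$

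and this quadratic form is positive definite because $0<r<1$.

*Index $(1,0)$.* Recall that $G_{10}^\circ=0$. If $G_{10}^\infty>0$, then (14) forces $u=0$ on $Z$, so $\delta_{10}^-<0$. If $G_{10}^\infty<0$, it forces $u=1$, so $\delta_{10}^->0$. Thus (15) holds.

*Index $(2,0)$.* Here $\delta_{20}^-=\lim\int(u-a)^2d\mu_-\ge0$. Since $\gamma>0$, (15) holds if $G_{20}^\infty\le0$.

Suppose instead that $G_{20}^\infty>0$. For two points $(X,Y),(X',Y')\in Z$, minimality in the first variable gives

$$\big(\partial_XG(X,Y)-\partial_XG(X',Y')\big)(X-X')\le0 .$$

By (14), this implies $G_{20}^\infty|u-u'|\le C(\varepsilon_2/\varepsilon_1)|v-v'|$ for large $L$. Integrating against $\mu_-\otimes\mu_-$ and using $N_1\le C$ gives $\delta_{20}^-=0$. So (15) holds in this case too.

We conclude that

$$G_{20}^\infty=\gamma,\qquad\int(u-a)^2\,d\mu_-\to0 .\tag{16}$$

*Boundedness of $N_2$.* Suppose that $N_2\to\infty$ along a subsequence. Uniformly on $\Omega$, we would have $\partial_X^2G\to2\gamma$, $\partial_X\partial_YG=O(1)$, and $\partial_Y^2G\to\infty$. Then $G$ would be strictly convex on $\Omega$, and $Z$ would be a single point. This gives $N_2=N_1^2/s\le C$, a contradiction.

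*Index $(0,1)$.* Recall that $G_{01}^\circ=0$. Some point of $Z$ has $v\le N_1/s\le C$. At that point $Y<\varepsilon_1$, so $\partial_YG\ge0$. Also $Y\tilde v=O(\varepsilon_1)$ for all source points in $U_-$, so $\Delta(Y)=O(\varepsilon_1)$. Hence $G_{01}^\infty\ge0$ by (14).

If $G_{01}^\infty>0$, then $\partial_YG>0$ on $\Omega$. This forces $Y_*=0$ and $\delta_{01}^-<0$. Thus (15) holds.

*Remaining indices.* By (16), $\delta_{i0}^-=0$. By (16), Cauchy–Schwarz and the bound on $N_2$, we have $\delta_{i1}^-=a^i\delta_{01}^-=0$. So (15) is immediate. □

### B.4 The light cluster has a large second moment

Since $N_1\to sa>0$, we have $Y_*>0$ for large $L$. At a minimizer with $Y=Y_*$, (14) gives $\Delta(Y_*)\le-G_{01}+O(\varepsilon_1)\to0$. Therefore, uniformly on $\Omega$,

$$\partial_X^2G\to2\gamma,\qquad\partial_X\partial_YG\to b .\tag{17}$$

Because $N_2$ is bounded, $\mu_-$ has a weak limit supported on $\{u=a\}$, under which $v$ has integral $sa>0$. Hence there are support points $(u_L,v_L)\to(a,v_0)$ with $0<v_0<\infty$.

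The point $z_L=(\varepsilon_1u_L,\varepsilon_2v_L)$ is an interior minimizer of $G$. Its gradient vanishes there and its Hessian is positive semidefinite. By (17),

$$\partial_Y^2G(z_L)\ge\frac{b^2}{2\gamma}-o(1).$$

At this point $Y\tilde v\le v_L\varepsilon_1\to0$, so $H'=(2B_2+o(1))N_2$. Comparing with (13) gives

$$N_2^\infty\ge\frac c\gamma-C.$$

By (10), $F_{02}=rB_2(1+o(1))N_2+O(1)$. Together with (13) and $H'\ge2B_2N_2$, this yields, for large $L$ and after adjusting constants,

$$F_{02}^\infty\ge\frac c\gamma-C,\qquad\inf_\Omega\partial_Y^2G\ge\frac c\gamma-C .\tag{18}$$

The constants do not depend on $a$, and $b$ is bounded. By Lemma A.1, we may therefore choose $a$ at the outset so that the lower bound in (18) exceeds $2b+1$.

### B.5 The two barriers

**Heavy cluster.** Apply Lemma B.1 at the index $(0,2)$. The polynomial $(v-g(u))^2-v^2$ is a combination of monomials indexed by $\Lambda$. On those monomials $\pi$ and $\mu_+^\infty$ agree, by Lemma B.2. Hence

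$$0\le\int Q\,d\pi=F_{02}^\infty\int v^2\,d(\pi-\mu_+^\infty)=-F_{02}^\infty\int(v-g(u))^2\,d\mu_+^\infty\le0 .$$

So $Q$ vanishes on the support of $\pi$. For each $u\in[0,R_0]$, the quadratic $Q(u,\cdot)$ is nonnegative on $[0,R]$ and has the interior zero $g(u)$. It follows that, as polynomials,

$$Q=F_{02}^\infty\,(v-g(u))^2 .$$

By Lemma A.2, $Q$ is strictly positive on the sides $u=R$ and $v=R$. Uniform convergence of $Q_L$ proves (6) for $U_+$.

**Light cluster.** Suppose that, along a subsequence, $Z$ contains a point $z_L'$ with $X=\varepsilon_1$ or $Y=\varepsilon_1$. We may assume that

$$(z_L'-z_L)/\varepsilon_1\to(\xi,\zeta)\in[-1,1]\times[0,1].$$

The segment from $z_L$ to $z_L'$ lies in $\Omega$, and $G(z_L')=G(z_L)$ with $\nabla G(z_L)=0$. Taylor's formula, (17) and (18) give

$$0\ge2\gamma\xi^2+2b\,\xi\zeta+(2b+1)\zeta^2 .$$

On the side $X=\varepsilon_1$, we have $\xi=1-a>0$, so the right side is positive. On the side $Y=\varepsilon_1$, we have $\zeta=1$, so it is at least $1$. Both cases are impossible, which proves (6) for $U_-$.

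**Conclusion.** The constrained equilibrium is a trap for all large $L$. It is $O(p)\times O(q)$-invariant, its sets $U_\pm$ shrink to $\pm e$, and $w_-\le se^{-2\lambda}\le C_pe^{-2\lambda}$. This proves Theorem 3.4. □
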